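\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,bm,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\w}{\bm{w}}
\newcommand{\z}{\bm{z}}
\newcommand{\h}{\bm{h}}
\newcommand{\e}{\bm{e}}
\newcommand{\g}{\bm{g}}
\newcommand{\uu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\dd}{\bm{d}}
\newcommand{\p}{\bm{p}}
\newcommand{\stmt}[2]{\par\vspace{2mm}\noindent\textbf{#1:} {\itshape #2}\par\vspace{1mm}}

\begin{document}

\title{The Minimum Transmit Energy of Wireless Federated Learning with Heterogeneous Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Clustered wireless Federated Learning (FL) spends energy on local updates and on a noisy uplink. Existing designs divide this energy by minimizing an error bound for one algorithm. This paper asks how much transmit energy the best algorithm needs when it may use any channel code. For convex cluster losses with a strongly convex average and relative gradient dissimilarity $\delta$, the answer is a min-cut formula. Reducing the error of a $q$-dimensional model from $D$ to $\epsilon$ over a Gaussian multiple-access channel with feedback costs $q\sigma^2(\ln(D/\epsilon)+O(1))/\Gamma$, where $\sigma^2$ is the noise power and $\Gamma$ is the beamforming gain of the weakest coalition of clusters with aggregation weight $1/\delta^2$. The lower bound uses integral coalitions and the upper bound fractional ones. They coincide, for example, for one receive antenna and $C$ equally weighted clusters with $C/\delta^2$ an integer, whatever the channels. The constant is then exact, and the condition number does not appear. An uncoded multi-round update strategy attains this limit. For balanced channels, it comes within any fixed factor above one of the limit using, up to logarithms, no more gradients than centralized acceleration. We also characterize individual energy budgets, and we extend the bounds, up to absolute constants, to additive heterogeneity.
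\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} wireless Federated Learning (FL), battery-powered devices train one model by exchanging updates with a base station (BS). Their data differ, and so do their channels. A device with a poor channel is expensive to hear, but it may hold information that no other device has. The energy needed for learning therefore depends on both kinds of heterogeneity at once.

Over-the-air aggregation lets the channel add the updates. Amiri and G\"und\"uz \cite{amiri} compared analog and digital transmission of gradients. Zhu et al. \cite{zhu} aligned the updates by channel inversion and silenced the weakest devices. Cao et al. \cite{cao} showed that the power control minimizing the error of one aggregation has a threshold structure. Sery et al. \cite{sery} increased the amplification over time as the updates shrink. These works optimize or analyze particular transmission schemes.

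Local computation is a second resource. Li et al. \cite{fedprox} introduced proximal local updates under a relative bound on gradient dissimilarity, and Karimireddy et al. \cite{scaffold} worked with a bound that also has an additive term. Sun et al. \cite{sun} grouped devices into clusters whose leaders share a Gaussian uplink. Their Cluster-Aware Multi-round Update (CAMU) strategy gives extra local updates to selected clusters, and reinforcement learning chooses the update frequencies and powers that minimize an error bound under an energy budget. Their question, how to balance computation against transmission, is the starting point of this paper.

However, minimizing the bound of one algorithm does not show what the budget makes possible. Limits that hold for all codes are known in simpler models. Schalkwijk and Kailath \cite{sk} reached capacity with feedback when one transmitter already knows the message, and Jain et al. \cite{jain} studied the corresponding energy--distortion trade-off. Gastpar \cite{gastpar} proved uncoded transmission exactly optimal in a symmetric Gaussian sensor network, and Lee et al. \cite{lee} bounded the risk of statistical estimation over a multiple-access channel. For optimization, Jha et al. \cite{jha} determined the order of the slowdown caused by one Gaussian link, and Lin et al. \cite{lin} studied the best contraction of quantized gradient methods with one worker. In FL, possibly no transmitter knows the message, because the optimal model is defined only by the sum of the losses. To our knowledge, no sharp energy limit was known for heterogeneous convex losses and unequal channels.

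We obtain such a limit. Under relative dissimilarity $\delta$, a coalition of clusters with aggregation weight $1/\delta^2$ can hold all the information about the optimum. Its channel gives a cut-set bound. Our main finding is that no instance is harder than the fractional version of this bound suggests, however ill-conditioned the losses are and however the information is divided. The contributions are as follows:

\begin{itemize}
\item The minimum transmit energy over all algorithms and codes is bounded by the fractional and integral values of one min-cut problem. When these values agree, the leading constant is exact and the minimax error at a given energy is determined within the factor $e^{4/3}$. For a single-antenna BS, the same holds for individual energy budgets.

\item An uncoded strategy with proximal local updates, water-level power control and server momentum attains the limit. For balanced channels, it gets within any fixed factor above one using $\widetilde O(\delta)$ rounds and $\widetilde O(\sqrt{\kappa})$ gradients per device, where $\kappa$ is the condition number. Nearly minimal transmit energy therefore requires little extra computation.

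\item With additive heterogeneity, the same cut describes the energy up to absolute constants, at a coalition weight that shrinks with the target error. Fixed Rayleigh-distributed channels, for instance, turn the cost $\epsilon^{-2}$ of equal channels into $\epsilon^{-4}$.
\end{itemize}

Several ingredients are borrowed. The converse is a capacity-per-unit-energy argument \cite{verdu}, applied to two-group quadratics of the kind used by Allouah et al. \cite{allouah} to find the breakdown point of robust learning. Sending a growing multiple of a shrinking correction is the idea of \cite{sk}. Optimizing averaged Moreau envelopes in noiseless FL appears in \cite{fedexprox,novoselov}, and our server update has the linear-coupling form of \cite{coupling}. What is new is the weighted growth inequality that produces the cut, and an accelerated analysis that keeps the Shannon constant.

Section II gives the system model. Section III defines the cut, presents the strategy and analyzes it. Section IV solves the energy minimization problem. Section V evaluates the result in closed-form examples, and Section VI concludes. Proofs are in the appendices.

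\textit{Notation}: $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix; $(\cdot)^H$ is the conjugate transpose; $(x)_+=\max\{x,0\}$; $\E$ is expectation; $\Theta(\cdot)$ and $O(\cdot)$ hide absolute constants; and $\widetilde O(\cdot)$ also hides logarithms.

\section{System Model}

The devices form $C$ clusters, each with a single-antenna leader, and the BS has $N_a$ antennas. As in \cite{sun}, the downlink and the links inside a cluster are noiseless. We count the energy that the leaders spend on the uplink.

\subsection{Learning Model}

Cluster $c$ has a loss $F_c:\mathbb{R}^q\to\mathbb{R}$, the weighted average of the losses of its devices. One evaluation of $\nabla F_c$ takes one gradient per device and one aggregation inside the cluster. The goal is the minimizer $\w^*$ of
\begin{equation}
F(\w)=\sum_{c=1}^C G_cF_c(\w),\qquad G_c>0,\qquad \sum_{c=1}^C G_c=1 .
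\end{equation}
An \emph{instance} is a tuple $(F_1,\dots,F_C)$ satisfying the following assumptions.

\textbf{A1}\quad Each $F_c$ is convex and has an $L$-Lipschitz gradient.

\textbf{A2}\quad $F$ is $\mu$-strongly convex. We write $\kappa=L/\mu$.

\textbf{A3}\quad $\|\w^*\|\le D$.

\textbf{A4}\quad For all $\w$, $\ \sum_c G_c\|\nabla F_c(\w)\|^2\le\delta^2\|\nabla F(\w)\|^2+\zeta^2$, where $1\le\delta^2\le\kappa$ and $\zeta\ge0$.

Assumption \textbf{A4} is the dissimilarity bound of \cite{scaffold}. Its case $\zeta=0$ is the one in \cite{fedprox,sun}, and it makes $\w^*$ a minimizer of every $F_c$. In that case the restriction $\delta^2\le\kappa$ loses nothing, since co-coercivity gives $\sum_cG_c\|\nabla F_c(\w)\|^2\le L\ip{\nabla F(\w)}{\w-\w^*}\le\kappa\|\nabla F(\w)\|^2$. Unlike \cite{sun}, we do not require strongly convex local losses. With $\zeta=0$, that requirement would let every cluster find $\w^*$ alone.

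\subsection{Communication Model}

In slot $i$, leader $c$ sends $s_{c,i}\in\mathbb{C}$ and the BS receives
\begin{equation}\label{channel}
\bm y_i=\sum_{c=1}^C\h_cs_{c,i}+\bm n_i .
\end{equation}
The channels $\h_c\in\mathbb{C}^{N_a}\setminus\{\bm0\}$ are fixed, and the noises $\bm n_i\sim\mathcal{CN}(\bm0,\sigma^2\bm I)$ are independent. The channels, the weights and the constants in \textbf{A1}--\textbf{A4} are known to all.

A \emph{protocol} uses any finite number of slots. The symbol $s_{c,i}$ is an arbitrary measurable function of the whole loss $F_c$, the past outputs $\bm y_1,\dots,\bm y_{i-1}$ and a shared random seed. The BS computes its estimate $\hat\w$ from all outputs and the seed. This covers analog and digital codes, any downlink messages and unlimited local computation. The energy of cluster $c$ is $E_c=\E\sum_i|s_{c,i}|^2$.

\section{Cut-Aware Multi-Round Update Strategy}

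This section first identifies the weakest coalition of clusters. The dual of that problem supplies the receive beamformers and the power control of the strategy, whose convergence and energy are then analyzed.

\subsection{The Weakest Coalition}

If the clusters in a set $S$ transmit jointly, their largest ratio of received to transmitted energy is $\|\sum_{c\in S}\h_c\h_c^H\|$. For $0<\omega\le1$, define the \emph{cut gain}
\begin{equation}\label{cut}
\Gamma(\omega)=\min\Big\{\Big\|\sum_cx_c\h_c\h_c^H\Big\|:\ \bm x\in[0,1]^C,\ \sum_cG_cx_c\ge\omega\Big\}.
\end{equation}
Let $\bar\Gamma(\omega)$ be the same minimum over $\bm x\in\{0,1\}^C$. Problem \eqref{cut} is a semidefinite program. For $N_a=1$ it is solved by sorting the ratios $|h_c|^2/G_c$.

\stmt{Lemma 1}{(i) $\Gamma$ and $\bar\Gamma$ are positive and nondecreasing, and $\Gamma(\phi\omega)\le\phi\Gamma(\omega)$ for $0<\phi\le1$.

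(ii) For each $\omega$ there are a matrix $\bm Q\succeq0$ of unit trace and a water level $\nu>0$ such that
\begin{equation}\label{dual}
\Gamma(\omega)=\nu\omega-\sum_c(\nu G_c-H_c)_+,\qquad H_c=\h_c^H\bm Q\h_c .
\end{equation}

(iii) $\Gamma(\omega)\le\bar\Gamma(\omega)\le\Gamma(\omega)+N_a^2\max_c\|\h_c\|^2$, where the maximum is over the support of a minimizer in \eqref{cut}. If $N_a=1$ and $\omega$ is the total weight of the $k$ clusters with the smallest ratios $|h_c|^2/G_c$, then both gains equal the sum of $|h_c|^2$ over these clusters.}

\textit{Proof:} See Appendix I.

\subsection{Update Strategy}

Fix a unit-trace matrix $\bm Q=\sum_{j=1}^{N_a}\bm b_j\bm b_j^H$, with gains $H_c=\h_c^H\bm Q\h_c$, and a level $\nu>0$. Fix proximal parameters $0<\gamma_c\le\gamma$, which set the amount of local work. Finally, fix amplitudes $a_c\ge0$ with $a_c\gamma_c\le\nu G_c\gamma$. Clusters with $a_c=0$ stay silent, and we require $a_c=0$ if $H_c=0$. The \emph{default choice} is
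\begin{equation}\label{default}
\gamma_c=\gamma,\qquad a_c=\min\{H_c,\nu G_c\}.
\end{equation}
With it, clusters above the water level invert their channels, and those below it use maximum-ratio transmission. Define
\begin{equation}\label{effective}
\hat\omega=\frac1{\delta^2+2/(\gamma\mu)},\qquad
\hat\Gamma=\nu\hat\omega-\sum_c\Big(\nu G_c-\frac{a_c\gamma_c}{\gamma}\Big),\qquad
A=\max\Big\{\nu,\sum_ca_c\Big\},\qquad \rho=\frac{\hat\Gamma}{A}.
\end{equation}
We require $\hat\Gamma>0$, so that $0<\rho\le1$. Choose a tolerance $\theta\in(0,1/20]$ and a damping $\tau\in[\sqrt\rho/4,1/4]$, and set
\begin{gather}
\beta=1-\tau,\qquad \lambda=\frac{\theta^2}{32},\qquad \eta=\frac\lambda\tau,\qquad \chi=2(1-2\theta)\eta\rho,\\
B_t=D^2\Big(1+\frac{\theta^2}{\tau^2}\Big)\Big(1-\frac\chi2\Big)^t,\qquad
\alpha_t^2=\frac{q\sigma^2\eta}{2(1-6\theta)A^2\rho B_t}.\label{alpha}
\end{gather}
For a target error $\epsilon$, let $T$ be the least integer with $B_T\le\epsilon^2$. Start from $\vv_0=\z_0=\bm0$. Round $t=0,\dots,T-1$ has four steps.

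(1) \emph{Broadcast.} The BS sends $\w_t=\beta\vv_t+\tau\z_t$.

(2) \emph{Local updates.} Starting at $\w_t$, cluster $c$ runs
\begin{equation}\label{Nc}
N_c=\Big\lceil\sqrt{1+\gamma_cL}\,\ln\frac{4(2+\gamma_cL)}{\theta^2\rho}\Big\rceil
\end{equation}
steps of Nesterov's method for strongly convex functions on $\gamma_cF_c(\cdot)+\frac12\|\cdot-\w_t\|^2$. Let $\hat\dd_c$ be $\w_t$ minus the result.

(3) \emph{Transmission.} The leader packs $\hat\dd_c$ into the real and imaginary parts of $\lceil q/2\rceil$ symbols. It sends this block $N_a$ times, multiplying copy $j$ by $\alpha_ta_c\h_c^H\bm b_j/H_c$. This costs $\alpha_t^2a_c^2\|\hat\dd_c\|^2/H_c$.

(4) \emph{Global update.} The BS applies $\bm b_j^H$ to block $j$, adds the blocks, unpacks the sum and divides by $\alpha_tA$. Since $\sum_j|\bm b_j^H\h_c|^2=H_c$ and $\sum_j\|\bm b_j\|^2=1$, it obtains
\begin{equation}\label{received}
\g_t=\frac1A\sum_ca_c\hat\dd_c+\bm\xi_t,\qquad
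\E\|\bm\xi_t\|^2=\frac{q\sigma^2}{2\alpha_t^2A^2}=\frac{(1-6\theta)\rho B_t}{\eta},
\end{equation}
where $\bm\xi_t$ is centered and independent of the past. It sets $\vv_{t+1}=\w_t-\lambda\g_t$ and $\z_{t+1}=\z_t-\eta\g_t$.

The output is $\hat\w=\z_T$.

\subsection{Convergence Analysis}

The following theorem bounds the error, the number of rounds and the energy together. Put
\begin{equation}
\ell=\ln\frac D\epsilon+\frac12\ln\Big(1+\frac{\theta^2}{\tau^2}\Big)+\frac13 .
\end{equation}

\stmt{Theorem 1}{Let $0<\epsilon\le D$ and suppose that
\begin{equation}\label{floor}
\nu\gamma^2\zeta^2\le\theta^2\hat\Gamma\epsilon^2 .
\end{equation}
On every instance, the strategy achieves $\E\|\hat\w-\w^*\|^2\le\epsilon^2$ in $T\le72\tau\ell/(\theta^2\rho)$ rounds. If $a_c\le H_c$ for all $c$, then
\begin{equation}\label{total}
\sum_cE_c\le(1+14\theta)\frac{q\sigma^2\ell}{\hat\Gamma}.
\end{equation}
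If $\zeta=0$, then for any admissible amplitudes every transmitting cluster satisfies
\begin{equation}\label{each}
E_c\le(1+14\theta)\frac{a_c^2}{H_c}\cdot\frac{q\sigma^2\ell}{\hat\Gamma^2}.
\end{equation}
The same holds, with \textbf{A3} dropped, from any random start $\vv_0=\z_0$ that is independent of the later channel noise and has $\E\|\z_0-\w^*\|^2\le D^2$.}

\textit{Proof:} See Appendix II.
\vspace{2mm}

Comparing \eqref{effective} with \eqref{dual} shows what local computation buys. A finite $\gamma$ acts on the bound like an increase of $\delta^2$ by $2/(\gamma\mu)$. For $\gamma=1/L$ this increase is $2\kappa$, and more local updates remove it.

A good channel can also replace local work. The choice $a_c=H_c$, $\gamma_c=\gamma\min\{1,\nu G_c/H_c\}$ has the same $\hat\Gamma$ as \eqref{default}. A cluster above the water level may therefore perform fewer updates per round, at the price of a larger $A$ and hence more rounds. Only the clusters below that level need the full update frequency. This is a threshold rule of the CAMU type, with channel gain per unit weight as its criterion.

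\section{Energy Optimization over All Protocols}

\subsection{Problem Formulation}

We now optimize over the algorithm and the code as well as the powers and update frequencies:
\begin{subequations}
\begin{align}
\mathcal P1:\quad E^*(\epsilon)=&\inf_{\text{protocols}}\ \sup_{\text{instances}}\ \sum_cE_c\\
\text{s.t.}\quad&\ \E\|\hat\w-\w^*\|^2\le\epsilon^2\quad\text{on every instance}.
\end{align}
\end{subequations}
The relevant coalition weight at distance $r$ from the optimum turns out to be
\begin{equation}
\omega(r)=\Big(\delta^2+\frac{\zeta^2}{\mu^2r^2}\Big)^{-1}.
\end{equation}

\subsection{The Min-Cut Solution}

A coalition of weight $\omega(r)$ can place the optimum anywhere in a ball of radius $r$ while all other losses stay fixed. It must then send that location through its own channels.

\stmt{Theorem 2}{For all $0<\epsilon\le r\le D$,
\begin{equation}
E^*(\epsilon)\ge\frac{q\sigma^2}{\bar\Gamma(\omega(r))}\Big(\ln\frac r\epsilon-1\Big).
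\end{equation}}

\textit{Proof:} See Appendix III.
\vspace{2mm}

Theorems 1 and 2 combine into the main result.

\stmt{Theorem 3}{(a) If $\zeta=0$, then for all $0<\epsilon\le D$,
\begin{equation}\label{main}
\frac{q\sigma^2}{\bar\Gamma(\delta^{-2})}\Big(\ln\frac D\epsilon-1\Big)\le E^*(\epsilon)\le\frac{q\sigma^2}{\Gamma(\delta^{-2})}\Big(\ln\frac D\epsilon+\frac13\Big).
\end{equation}
In particular, let $N_a=1$, $G_c=1/C$ and $|h_1|\le\dots\le|h_C|$, and let $k=C/\delta^2$ be an integer. Then
\begin{equation}\label{exact}
E^*(\epsilon)=\frac{q\sigma^2\,\big(\ln(D/\epsilon)+R\big)}{|h_1|^2+\dots+|h_k|^2}\qquad\text{for some }R\in[-1,\tfrac13].
\end{equation}

(b) For every $\zeta\ge0$ and $0<\epsilon\le D/8$,
\begin{equation}\label{additive}
\frac13\left[\frac{\ln(D/\epsilon)}{\bar\Gamma(\delta^{-2})}+\frac1{\bar\Gamma(\omega(8\epsilon))}\right]
\le\frac{E^*(\epsilon)}{q\sigma^2}\le
2\left[\frac{\ln(D/\epsilon)}{\Gamma(\delta^{-2}/4)}+\frac1{\Gamma(\omega(\epsilon/80)/4)}\right].
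\end{equation}}

\textit{Proof:} See Appendix IV.
\vspace{2mm}

None of these bounds contains $L$. By Lemma 1(iii), the leading constants in \eqref{main} also agree asymptotically for any weights and any fixed number of antennas, as the gain of one cluster becomes negligible relative to the cut. Apart from integrality and an outer factor, the two sides of \eqref{additive} differ by absolute factors in $\delta$ and $\zeta$.

For $\zeta=0$, the optimal error is exponentially small in the energy. By comparison, the residual loss in the bound minimized in \cite{sun} is inversely proportional to the squared transmit amplitudes. If the local losses are strongly convex, as assumed there, the answer is the case $\delta=1$ of \eqref{main}. Indeed, each cluster can then compute $\w^*$ and replace its loss by $\frac\mu2\|\w-\w^*\|^2$, and the hard instances for $\delta=1$ have this form.

The same method handles a separate battery for each cluster.

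\stmt{Corollary 1}{Let $N_a=1$ and $\zeta=0$, and require $E_c\le\mathcal E_c$ on every instance. Define
\begin{equation}
\Xi=\min\Big\{\sum_cx_c|h_c|\sqrt{\mathcal E_c}:\ \bm x\in[0,1]^C,\ \sum_cG_cx_c\ge\delta^{-2}\Big\},
\end{equation}
and let $\bar\Xi$ be the minimum over $\{0,1\}^C$. The minimax root-mean-square error $\epsilon^*$ satisfies
\begin{equation}
D\exp\Big(-\frac{\bar\Xi^2}{q\sigma^2}-1\Big)\le\epsilon^*\le D\exp\Big(-\frac{\Xi^2}{q\sigma^2}+\frac13\Big).
\end{equation}
If $G_c=1/C$ and $C/\delta^2$ is an integer, then $\Xi=\bar\Xi$ for all channels and all budgets.}

\textit{Proof:} See Appendix IV.

\subsection{Complexity Analysis}

The infimum in $\mathcal P1$ allows unlimited computation, but little is needed to approach it. Take $(\bm Q,\nu)$ from Lemma 1(ii) at $\omega=\delta^{-2}$, and define the \emph{channel spread}
\begin{equation}
\Upsilon=\frac{\nu}{\delta^2\,\Gamma(\delta^{-2})}\ge1 .
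\end{equation}
In the setting of \eqref{exact}, we may take $\nu=C|h_k|^2$. Then $\Upsilon$ is the ratio of the largest to the average gain among the $k$ weakest clusters, and it equals one for equal gains.

\stmt{Corollary 2}{Let $0<\theta\le1/20$ and $0<\epsilon\le D$, with $\epsilon\ge3\Upsilon^{3/2}\zeta/(\theta^2\mu\delta)$. Put $\ell_1=\ln(2\sqrt\Upsilon\,\delta D/\epsilon)$. The default strategy with $\gamma=2\Upsilon/(\theta\mu\delta^2)$ and $\tau=\sqrt\rho/4$ reaches error $\epsilon$ with
\begin{equation}
\sum_cE_c\le(1+16\theta)\frac{q\sigma^2\ell_1}{\Gamma(\delta^{-2})},\qquad
T\le\frac{19\sqrt\Upsilon\,\delta\,\ell_1}{\theta^2},\qquad
TN_c=O\Big(\frac{\Upsilon\sqrt\kappa\,\ell_1}{\theta^{5/2}}\ln\frac{\Upsilon\kappa}{\theta}\Big).
\end{equation}}

\textit{Proof:} See Appendix IV.
\vspace{2mm}

A single machine holding $F$ needs order $\sqrt\kappa\ln(D/\epsilon)$ gradients when $\kappa$ and the dimension are large \cite{nesterov}. For fixed $\theta$ and bounded $\Upsilon$, Corollary 2 matches that count up to logarithms, while its energy is within the factor $1+16\theta$ of the fractional cut-set value to leading order. The corollary also shows that the sharp leading constant survives additive heterogeneity, down to errors proportional to $\zeta/(\mu\delta)$.

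\section{Closed-Form Examples}

Throughout this section $G_c=1/C$ and $\epsilon\le D/8$. Unless stated otherwise, $N_a=1$.

\subsection{Equal Channels}

If $|h_c|=h$ for all $c$, then $\Gamma(\omega)=C\omega h^2$ and $\bar\Gamma(\omega)=\lceil C\omega\rceil h^2$. Whenever $\delta^2+\zeta^2/(\mu\epsilon)^2\le C$, Theorem 3(b) gives
\begin{equation}
E^*(\epsilon)=\Theta\left(\frac{q\sigma^2}{Ch^2}\Big[\delta^2\ln\frac D\epsilon+\frac{\zeta^2}{\mu^2\epsilon^2}\Big]\right).
\end{equation}
Giving each cluster its own subchannel corresponds to $N_a=C$ and orthogonal vectors $\h_c$ of norm $h$. Then $\bar\Gamma=h^2$. For $\zeta=0$ and $\epsilon\to0$, Theorem 3(a) shows that orthogonal access with any code costs at least $C/\delta^2$ times as much as the shared channel.

\subsection{Rayleigh-Distributed Channels}

Let the gains $|h_c|^2$ be drawn once, independently, from the unit exponential distribution. As $C\to\infty$, the law of large numbers for order statistics gives, almost surely,
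\begin{equation}
\frac{\Gamma(\omega)}C,\ \frac{\bar\Gamma(\omega)}C\ \longrightarrow\ \int_0^\omega\ln\frac1{1-x}\,dx\ \in\ \Big[\frac{\omega^2}2,\ \omega^2\Big].
\end{equation}
Hence, with the other parameters fixed and $C$ large,
\begin{equation}
E^*(\epsilon)=\Theta\left(\frac{q\sigma^2}{C}\Big[\delta^4\ln\frac D\epsilon+\frac{\zeta^4}{\mu^4\epsilon^4}\Big]\right).
\end{equation}
These unequal channels square the worst-case cost of unequal data, and no power control or code avoids this.

\subsection{Effect of the Clustering}

Divide $mC$ equally weighted devices into clusters of size $m$, each led by its strongest member. The $j$ clusters with the weakest leaders contain $jm$ devices. So the $j$-th weakest leader is at least as strong as the $(jm)$-th weakest device, with equality for all $j$ when devices of consecutive strength are grouped together. Thus, for a given $\delta$, grouping by similar uplink quality gives the \emph{smallest} cut gain. The largest is obtained by placing the $C$ strongest devices in different clusters. This comparison ignores the cost of links inside the clusters, which is one motivation for the grouping in \cite{sun}.

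\section{Conclusion}

The transmit energy of convex wireless FL is governed by the weakest coalition that could hold the missing information. Under relative dissimilarity and an integral cut, uncoded proximal updates attain its Shannon limit with the exact leading constant, independently of the condition number. With additive heterogeneity, the same description holds up to constants.

Some cases remain outside these results. The bounds separate when the integral and fractional cuts differ substantially, for instance when $\omega(\epsilon)$ is far below the weight of one cluster or the BS has very many antennas. The exact constant of the additive term is not determined. Nonconvex losses and noisy feedback are not covered.

\section*{Appendix I: Proof of Lemma 1}

(i) Positivity follows from $\h_c\ne\bm0$, and monotonicity from the nesting of the feasible sets. If $\bm x$ is feasible for $\omega$, then $\phi\bm x$ is feasible for $\phi\omega$.

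(ii) The objective in \eqref{cut} is the maximum of $\sum_cx_c\h_c^H\bm Q\h_c$ over unit-trace $\bm Q\succeq0$. This function is bilinear on compact convex sets. By the minimax theorem, some $\bm Q$ satisfies $\Gamma(\omega)=\min_{\bm x}\sum_cx_cH_c$. Linear programming duality for the weight constraint gives
\[
\Gamma(\omega)=\max_{\nu\ge0}\Big\{\nu\omega+\sum_c\min_{0\le x_c\le1}(H_c-\nu G_c)x_c\Big\},
\]
which is \eqref{dual}. A maximizing $\nu$ is positive because $\Gamma(\omega)>0$.

(iii) The first inequality is immediate. For the second, fix a minimizer. Consider the vectors in $[0,1]^C$ that vanish outside its support and give the same Hermitian matrix $\sum_cx_c\h_c\h_c^H$. Maximizing $\sum_cG_cx_c$ over them is a linear program on that support with $N_a^2$ real equality constraints. An optimal vertex has at most $N_a^2$ fractional entries, and rounding these up proves the bound. For $N_a=1$, \eqref{cut} is a fractional knapsack problem. It is solved by filling clusters in increasing order of $|h_c|^2/G_c$, and this solution is integral for the stated $\omega$.\hfill$\blacksquare$

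\section*{Appendix II: Proof of Theorem 1}

Write $f_c=F_c-F_c(\w^*)$ and $\e=\w-\w^*$. The cut enters through the following inequality.

\stmt{Lemma 2}{For all points $\w,\p_1,\dots,\p_C$ and all $0<\phi\le1$,
\begin{equation}\label{growth}
\sum_ca_c\big[\gamma_cf_c(\p_c)+\phi\|\w-\p_c\|^2\big]\ge\phi\hat\Gamma\|\e\|^2-\frac{\nu\gamma^2\zeta^2}{4\phi}.
\end{equation}}

\textit{Proof:} Let $P_c=\min_{\p}\{\gamma f_c(\p)+\phi\|\w-\p\|^2\}$. Taking $\p=\w^*$ shows that $P_c\le\phi\|\e\|^2$. Replacing $f_c$ by its tangent at any point $\z$ and minimizing gives
\[
P_c\ge\gamma f_c(\z)+\gamma\ip{\nabla F_c(\z)}{\w-\z}-\frac{\gamma^2}{4\phi}\|\nabla F_c(\z)\|^2 .
\]
Let $\z$ minimize $\gamma F(\cdot)+\phi\delta^{-2}\|\w-\cdot\|^2$, so that $\gamma\nabla F(\z)=2\phi\delta^{-2}(\w-\z)$. Averaging over $c$, then using \textbf{A4} and \textbf{A2}, we get
\begin{align*}
\sum_cG_cP_c+\frac{\gamma^2\zeta^2}{4\phi}
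&\ge\gamma\big(F(\z)-F(\w^*)\big)+\frac\phi{\delta^2}\|\w-\z\|^2\\
&\ge\frac{\gamma\mu}2\|\z-\w^*\|^2+\frac\phi{\delta^2}\|\w-\z\|^2
\ge\frac{\|\e\|^2}{2/(\gamma\mu)+\delta^2/\phi}\ge\phi\hat\omega\|\e\|^2 .
\end{align*}
The third inequality combines the triangle and Cauchy--Schwarz inequalities.

Put $\tilde a_c=a_c\gamma_c/\gamma\le\min\{a_c,\nu G_c\}$. The left side of \eqref{growth} is at least
\[
\sum_c\tilde a_cP_c=\nu\sum_cG_cP_c-\sum_c(\nu G_c-\tilde a_c)P_c .
\]
Use the lower bound in the first sum and $P_c\le\phi\|\e\|^2$ in the second.\hfill$\blacksquare$

\vspace{2mm}
\noindent\emph{Step 1: The function seen by the BS.} Let $\p_c$ minimize $\gamma_cF_c(\cdot)+\frac12\|\cdot-\w\|^2$, and let $\dd_c=\w-\p_c=\gamma_c\nabla F_c(\p_c)$. Put $\Delta=\nu\gamma^2\zeta^2/A$, so that $\Delta\le\theta^2\rho\epsilon^2$ by \eqref{floor}. Define
\[
U(\w)=\frac1A\sum_ca_c\Big[\gamma_cf_c(\p_c)+\frac12\|\dd_c\|^2\Big]+\frac\Delta2 .
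\]
Each bracket is a Moreau envelope, hence convex with $1$-Lipschitz gradient $\dd_c$. Since $\sum_ca_c\le A$, the function $U$ is convex and $1$-smooth, with $\nabla U=A^{-1}\sum_ca_c\dd_c$. Lemma 2 with $\phi=1/2$, and the trial point $\w^*$ in each envelope, give
\begin{equation}\label{Ubounds}
0\le U(\w)\le\tfrac12\|\e\|^2+\tfrac12\Delta .
\end{equation}
Convexity of $F_c$ yields
\begin{equation}\label{firm}
\ip{\dd_c}{\e}=\|\dd_c\|^2+\gamma_c\ip{\nabla F_c(\p_c)}{\p_c-\w^*}\ge\|\dd_c\|^2+\gamma_cf_c(\p_c).
\end{equation}
Define $V=A^{-1}\sum_ca_c\|\dd_c\|^2$ and $W=\ip{\nabla U(\w)}{\e}+\Delta/(4\theta)$. Then
\begin{equation}\label{W}
W\ge\rho\|\e\|^2,\qquad W\ge(1-\theta)V,\qquad W\ge U(\w).
\end{equation}
The first two follow from \eqref{firm} and Lemma 2, with $\phi=1$ and $\phi=\theta$, respectively. The third follows from the convexity of $U$ and $U(\w^*)\le\Delta/2$.

For a $1$-strongly convex, $\kappa'$-smooth function, $N$ steps of Nesterov's method leave a gap of at most $\frac12(1+\kappa')e^{-N/\sqrt{\kappa'}}$ times the initial squared distance \cite[Theorem 3.18]{bubeck}. With $\kappa'=1+\gamma_cL$ and \eqref{Nc}, this gives
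\begin{equation}\label{inexact}
\|\hat\dd_c-\dd_c\|^2\le\tfrac14\theta^2\rho\|\dd_c\|^2 .
\end{equation}
Let $\e_t,V_t,W_t$ be the values at $\w_t$, and let $\g_t^0=\nabla U(\w_t)$. By \eqref{received}, Jensen's inequality and \eqref{W},
\begin{equation}\label{mismatch}
\g_t=\g_t^0+\bm m_t+\bm\xi_t,\qquad \|\bm m_t\|^2\le\frac{\theta^2\rho}{4(1-\theta)}W_t,
\end{equation}
where $\bm m_t$ is determined by $\w_t$.

\vspace{2mm}
\noindent\emph{Step 2: The potential.} Let $\uu_t=\z_t-\vv_t$. The updates imply
\begin{equation}\label{kin}
\w_t-\vv_t=\tau\uu_t,\qquad \z_t-\w^*=\e_t+\beta\uu_t,\qquad \uu_{t+1}=\beta(\uu_t-\eta\g_t).
\end{equation}
Set
\[
\Phi_t=\|\z_t-\w^*\|^2+\theta\|\uu_t\|^2+MU(\vv_t),\qquad
M=\frac{2\eta\beta(1+\theta\beta)}{\tau(1-\chi)},\qquad
\Lambda=\eta^2(1+\theta\beta^2)+\frac{M\lambda^2}2 .
\]
Since $\rho\le16\tau^2$, $\beta\ge3/4$ and $\theta\le1/20$, we have
\begin{equation}\label{constants}
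\chi\le2\eta\rho\le\theta^2\tau,\qquad \frac{3\eta}{2\tau}\le M\le\frac{3\eta}\tau,\qquad \chi M\le\theta\eta,\qquad \Lambda\le(1+2\theta)\eta^2\le M\lambda .
\end{equation}
By smoothness of $U$, $\Phi_{t+1}\le\Psi(\g_t)$, where
\[
\Psi(\g)=\|\z_t-\w^*-\eta\g\|^2+\theta\beta^2\|\uu_t-\eta\g\|^2+M\Big[U(\w_t)-\lambda\ip{\g_t^0}{\g}+\frac{\lambda^2}2\|\g\|^2\Big].
\]
The last bracket is at least $U(\w_t-\lambda\g)\ge0$. Hence $\Psi$ is nonnegative, and it equals a nonnegative constant plus $\Lambda$ times a squared distance. For $\iota=\theta\eta\rho\le1$, Young's inequality therefore gives
\begin{equation}\label{young}
\E_t\Phi_{t+1}\le(1+\iota)\Psi(\g_t^0)+\frac{2\Lambda}\iota\|\bm m_t\|^2+\Lambda\,\E\|\bm\xi_t\|^2
\le(1+\iota)\Psi(\g_t^0)+\theta\eta W_t+(1-4\theta)\eta\rho B_t .
\end{equation}
Here $\E_t$ conditions on the past, and the second step uses \eqref{received}, \eqref{mismatch} and \eqref{constants}.

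\vspace{2mm}
\noindent\emph{Step 3: One round.} Expanding with \eqref{kin} and the definition of $M$,
\[
\Psi(\g_t^0)=\|\z_t-\w^*\|^2+\theta\beta^2\|\uu_t\|^2-2\eta\ip{\g_t^0}{\e_t}+MU(\w_t)-(1-\chi)M\tau\ip{\g_t^0}{\uu_t}+(\Lambda-M\lambda)\|\g_t^0\|^2 .
\]
The last term is nonpositive. Convexity gives $U(\w_t)-\tau\ip{\g_t^0}{\uu_t}\le U(\vv_t)$, and \eqref{W} and \eqref{constants} give $\chi MU(\w_t)\le\theta\eta W_t$. Thus
\begin{equation}\label{psi}
\Psi(\g_t^0)\le R_t-(2-\theta)\eta W_t+\frac{\eta\Delta}{2\theta},\qquad
R_t=\|\z_t-\w^*\|^2+\theta\beta^2\|\uu_t\|^2+(1-\chi)MU(\vv_t).
\end{equation}
For $t<T$ we have $B_t>\epsilon^2$, so $\eta\Delta/\theta\le\iota B_t$. Also $(1-4\theta)\eta\rho=\chi/2-2\iota$. Substituting \eqref{psi} into \eqref{young} gives
\begin{equation}\label{round}
\E_t\Phi_{t+1}\le(1+\iota)\big[R_t-2(1-\theta)\eta W_t\big]+\Big(\frac\chi2-\iota\Big)B_t .
\end{equation}

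We need two bounds on $R_t$. Clearly $R_t\le\Phi_t$. Moreover, $\|\z_t-\w^*\|^2\le(1+\theta)\|\e_t\|^2+(1+1/\theta)\|\uu_t\|^2$, so
\[
R_t-(1-\chi)\Phi_t\le\chi(1+\theta)\|\e_t\|^2+\big[\chi(1+\theta+1/\theta)-\theta(1-\beta^2)\big]\|\uu_t\|^2 .
\]
The bracket is nonpositive because $\chi\le\theta^2\tau$ and $1-\beta^2\ge7\tau/4$. Since $\chi(1+\theta)\le2(1-\theta)\eta\rho$, \eqref{W} gives
\begin{equation}\label{R}
R_t\le(1-\chi)\Phi_t+2(1-\theta)\eta W_t .
\end{equation}

\vspace{2mm}
\noindent\emph{Step 4: Error and rounds.} By \eqref{Ubounds}, $\uu_0=\bm0$ and $\Delta\le D^2$, we have $\E\Phi_0\le(1+M)D^2\le B_0$. If $\E\Phi_t\le B_t$ and $t<T$, then \eqref{round} and \eqref{R} give
\[
\E\Phi_{t+1}\le\Big[(1+\iota)(1-\chi)+\frac\chi2-\iota\Big]B_t\le B_{t+1}.
\]
Hence $\varphi_t=\E\Phi_t/B_t\le1$ for all $t\le T$, and $\E\|\z_T-\w^*\|^2\le\epsilon^2$. From $T\le1+(2/\chi)\ln(B_0/\epsilon^2)$ we get $1+\chi T\le4\ell$. Since $\chi\ge0.9\,\theta^2\rho/(16\tau)$, the bound on $T$ follows.

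\vspace{2mm}
\noindent\emph{Step 5: Energy.} Now use $R_t\le\Phi_t$ in \eqref{round}, take expectations and divide by $B_t$. As $\varphi_t,\varphi_{t+1}\le1$,
\[
2(1-\theta)\eta\,\frac{\E W_t}{B_t}\le\varphi_t-\varphi_{t+1}+\chi .
\]
The right sides sum to at most $1+\chi T\le4\ell$. By \eqref{alpha},
\begin{equation}\label{sumW}
\sum_{t<T}\alpha_t^2\,\E W_t\le\frac{q\sigma^2\ell}{(1-\theta)(1-6\theta)A^2\rho}.
\end{equation}
By \eqref{inexact}, $\|\hat\dd_c\|\le(1+\theta/2)\|\dd_c\|$. If $a_c\le H_c$ for all $c$, round $t$ costs at most $(1+\theta/2)^2\alpha_t^2AV_t$, and $V_t\le W_t/(1-\theta)$. This proves \eqref{total}, because $A\rho=\hat\Gamma$ and
\[
\frac{(1+\theta/2)^2}{(1-\theta)^2(1-6\theta)}\le1+14\theta\qquad(0\le\theta\le1/20).
\]
The last inequality holds at both endpoints, and its left side is convex.

If $\zeta=0$, then $f_c\ge0$, so \eqref{firm} and \eqref{W} give $\|\dd_c\|^2\le\|\e_t\|^2\le W_t/\rho$. Inserting this into the cost $\alpha_t^2a_c^2\|\hat\dd_c\|^2/H_c$ and using \eqref{sumW} proves \eqref{each}.\hfill$\blacksquare$

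\section*{Appendix III: Proof of Theorem 2}

\noindent\emph{The instances.} Let $S$ be any set of clusters with weight $G_S\ge\omega(r)$, and put $o=(1-G_S)/G_S$. If $o\le\delta^2-1$, let $\varsigma=0$. Otherwise let $\varsigma=1-(\delta^2-1)/o$. In both cases $0\le\varsigma\le1$ and
\begin{equation}\label{odds}
o(1-\varsigma)\le\delta^2-1,\qquad o\varsigma=\Big(\frac1{G_S}-\delta^2\Big)_+\le\frac{\zeta^2}{\mu^2r^2}.
\end{equation}
For $\|\w^*\|\le r$, define
\[
F_c(\w)=\begin{cases}\dfrac{\mu\,(1+o(1-\varsigma))}2\|\w\|^2-\dfrac\mu{G_S}\ip{\w^*}{\w},&c\in S,\\[8pt]
\dfrac{\mu\varsigma}2\|\w\|^2,&c\notin S.\end{cases}
\]
These losses are convex with curvature at most $\mu\delta^2\le L$, and $\nabla F(\w)=\mu\e$ with $\e=\w-\w^*$. Thus \textbf{A1}--\textbf{A3} hold.

Let $\bm a=\mu[(1-\varsigma)\e-\varsigma\w^*]$. Then $\nabla F_c-\nabla F$ equals $o\bm a$ on $S$ and $-\bm a$ outside $S$. By convexity of the squared norm and \eqref{odds},
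\[
\sum_cG_c\|\nabla F_c\|^2-\|\nabla F\|^2=o\|\bm a\|^2\le o\mu^2\big[(1-\varsigma)\|\e\|^2+\varsigma r^2\big]\le(\delta^2-1)\|\nabla F\|^2+\zeta^2 .
\]
Hence \textbf{A4} holds too.

\vspace{2mm}
\noindent\emph{Information delivered.} Draw $\w^*$ uniformly from the ball of radius $r$, and run a protocol that is feasible for $\mathcal P1$. Let $Y$ consist of the seed and all channel outputs. Consider the reference law of $Y$ in which $S$ is silent and the other clusters follow the protocol. This law does not depend on $\w^*$, because the losses outside $S$ do not.

Given $\w^*$, the seed and the past outputs, the two laws of $\bm y_i$ are Gaussian with covariance $\sigma^2\bm I$, and their means differ by $\sum_{c\in S}\h_cs_{c,i}$. Mutual information is at most the average relative entropy to any fixed law. The chain rule therefore gives
\begin{equation}\label{infoup}
I(\w^*;Y)\le\frac1{\sigma^2}\,\E\sum_i\Big\|\sum_{c\in S}\h_cs_{c,i}\Big\|^2\le\frac1{\sigma^2}\Big\|\sum_{c\in S}\h_c\h_c^H\Big\|\ \sup_{\text{instances}}\sum_cE_c .
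\end{equation}

\vspace{2mm}
\noindent\emph{Information required.} The conditional differential entropy of $\w^*$ given $Y$ is at most the entropy of $\w^*-\hat\w$. By the maximum-entropy property of the Gaussian, this is at most $\frac q2\ln(2\pi e\epsilon^2/q)$. The ball has volume $\pi^{q/2}r^q/(q/2)!$, and Stirling's bound gives $(q/2)!\le\sqrt{\pi q}\,(q/(2e))^{q/2}e^{1/(6q)}$. Consequently,
\begin{equation}\label{infolow}
I(\w^*;Y)\ge q\ln\frac r\epsilon-\frac12\ln(\pi q)-\frac1{6q}\ge q\Big(\ln\frac r\epsilon-1\Big).
\end{equation}
Combine \eqref{infoup} and \eqref{infolow} for a set $S$ attaining $\bar\Gamma(\omega(r))$.\hfill$\blacksquare$

\section*{Appendix IV: Proofs of Theorem 3 and the Corollaries}

If $(\bm Q,\nu)$ comes from Lemma 1(ii) at level $\omega$, the default choice \eqref{default} satisfies
\begin{equation}\label{shift}
a_c\le H_c,\qquad A=\nu,\qquad \hat\Gamma=\Gamma(\omega)+\nu(\hat\omega-\omega),\qquad \nu\omega\ge\Gamma(\omega).
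\end{equation}

\noindent\emph{Theorem 3(a).} The lower bound is Theorem 2 with $r=D$. For the upper bound, take $\omega=\delta^{-2}$ and $\tau=1/4$. Condition \eqref{floor} holds because $\zeta=0$. As $\gamma\to\infty$ and $\theta\to0$, we have $\hat\Gamma\to\Gamma(\delta^{-2})$ and $\ell\to\ln(D/\epsilon)+1/3$. Taking the infimum in \eqref{total} proves \eqref{main}. Lemma 1(iii) then gives \eqref{exact}.

\vspace{2mm}
\noindent\emph{Theorem 3(b).} We have $\omega(D)\le\delta^{-2}$ and $\ln(D/\epsilon)\ge\ln8>2$. Theorem 2 with $r=D$ and with $r=8\epsilon$ gives
\[
2E^*(\epsilon)\ge\frac{q\sigma^2\ln(D/\epsilon)}{\bar\Gamma(\delta^{-2})},\qquad E^*(\epsilon)\ge\frac{q\sigma^2}{\bar\Gamma(\omega(8\epsilon))}.
\]
Adding these proves the lower bound.

For the upper bound, let $J=\lceil\log_2(D/\epsilon)\rceil\le2\ln(D/\epsilon)$ and $r_j=2^{J-j}\epsilon$, so that $r_0\ge D$. Stage $j=1,\dots,J$ starts from the previous output and applies Theorem 1 with $(r_{j-1},r_j)$ in place of $(D,\epsilon)$. It uses $\theta=1/20$, $\tau=1/4$ and the default choice at level $\psi_j/4$, where
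\[
\psi_j=\min\Big\{\frac1{\delta^2},\ \frac{\mu^2r_j^2}{6400\,\zeta^2}\Big\},\qquad \gamma=\frac{2\psi_j}\mu .
\]
For $\zeta=0$, read $\psi_j=\delta^{-2}$. Then $\hat\omega\ge\psi_j/2$, so \eqref{shift} gives
\[
\hat\Gamma\ge\Gamma(\psi_j/4)+\nu\psi_j/4\ge2\Gamma(\psi_j/4).
\]
Condition \eqref{floor} holds because $\nu\gamma^2\zeta^2\le\nu\psi_jr_j^2/1600=\theta^2(\nu\psi_j/4)r_j^2$. In each stage $\ell<1.05$, so by \eqref{total} the stage costs at most $q\sigma^2/\Gamma(\psi_j/4)$.

The stages with $\psi_j=\delta^{-2}$ cost at most $Jq\sigma^2/\Gamma(\delta^{-2}/4)$ in total. In the other stages $\psi_j=4^{J-j}\psi_J$, so by Lemma 1(i) they cost at most $\frac43q\sigma^2/\Gamma(\psi_J/4)$ in total. Finally, $\psi_J\ge\omega(\epsilon/80)$.

\vspace{2mm}
\noindent\emph{Corollary 1.} By Minkowski's inequality, the middle term of \eqref{infoup} is at most $\sigma^{-2}(\sum_{c\in S}|h_c|\sqrt{\mathcal E_c})^2$. Together with \eqref{infolow} at $r=D$, this proves the lower bound.

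The upper bound is attained by the output $\bm0$ if $\Xi^2\le q\sigma^2/3$. Otherwise, the duality in Appendix I gives $\nu>0$ with $\Xi=\nu\delta^{-2}-\sum_c(\nu G_c-|h_c|\sqrt{\mathcal E_c})_+$. Take $\gamma_c=\gamma$, $\tau=1/4$ and $a_c=\min\{|h_c|\sqrt{\mathcal E_c},\nu G_c\}$. Then $a_c^2/H_c\le\mathcal E_c$, and $\hat\Gamma\to\Xi$ as $\gamma\to\infty$. If $\epsilon\le D$ and $\ln(D/\epsilon)+1/3<\Xi^2/(q\sigma^2)$, then \eqref{each} meets every budget for large $\gamma$ and small $\theta$. For equal weights and integer $k=C/\delta^2$, both minima are the sum of the $k$ smallest numbers $|h_c|\sqrt{\mathcal E_c}$.

\vspace{2mm}
\noindent\emph{Corollary 2.} Write $\Gamma=\Gamma(\delta^{-2})$, so that $\nu=\Upsilon\delta^2\Gamma$. Since $\delta^{-2}-\hat\omega\le2/(\gamma\mu\delta^4)$, \eqref{shift} gives
\[
\hat\Gamma\ge(1-\theta)\Gamma,\qquad \rho\ge\frac{1-\theta}{\Upsilon\delta^2}.
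\]
The assumed lower bound on $\epsilon$ gives $\nu\gamma^2\zeta^2\le\frac49\theta^2\Gamma\epsilon^2$, which implies \eqref{floor}. Also $1+\theta^2/\tau^2=1+16\theta^2/\rho\le1.05\,\Upsilon\delta^2$, so $\ell\le\ell_1$. Theorem 1 now gives the energy and round bounds, because $(1+14\theta)/(1-\theta)\le1+16\theta$ and $18/\sqrt{1-\theta}\le19$. Finally, $\gamma L=2\Upsilon\kappa/(\theta\delta^2)\ge1$, so \eqref{Nc} gives
\[
N_c=O\Big(\frac1\delta\sqrt{\frac{\Upsilon\kappa}\theta}\,\ln\frac{\Upsilon\kappa}\theta\Big).
\]
Multiplying by $T$ completes the proof.\hfill$\blacksquare$

\end{document}
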